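# The Bassett–Koenker distribution function with arbitrary errors: sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression quantiles evaluated at the mean of the design define the Bassett–Koenker estimator of the error distribution. For smooth densities and regular designs, it is root-$n$ consistent and asymptotically equivalent to the sample distribution function of the errors. We determine how far these two properties extend.

For i.i.d. errors with any law, and any fixed full-rank design with an intercept, the expected Kolmogorov error is at most $40R$, where $R$ is an explicit Rademacher average of the design. The worst-case error is at least $R/600$ when the design mean is in general position. In one-way layouts no estimator improves on this order. Over designs with $p\ge2$ columns, $n\ge pm$ rows and leverages at most $1/m$, the largest minimax risk has order $\min\{1,\sqrt{(\log p)/m}\}$.

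For fixed $p\ge2$ and bounded, asymptotically nonsingular designs, equivalence with the sample distribution function holds for a nondegenerate error law if and only if its quantile function is a locally symmetric homeomorphism, in the sense of quasiconformal mapping theory. Some singular laws have this property. Some analytic densities with finite Fisher information do not.

## 1. Introduction

The sample distribution function is root-$n$ consistent in the supremum norm whatever the underlying law [Dvoretzky, Kiefer and Wolfowitz (1956)]. Bassett and Koenker (1982) proposed an analogue for the linear model, built from the regression quantiles of Koenker and Bassett (1978). Portnoy (1984) proved tightness of the corresponding process. Portnoy and Koenker (1989) used the estimator to learn the weight function of an adaptive $L$-estimator.

Their Proposition 3.1 gives root-$n$ consistency, and their Theorem A.1 approximates the estimator by the sample distribution function of the unobserved errors. Both results concern a fixed number of regressors and a central range of quantiles. Both use a positive density with a bounded derivative, which is obtained by adding noise to the data. Here we find out which restrictions are really needed.

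Let $X$ be a fixed $n\times p$ matrix of rank $p$, with rows $x_i'$ and mean row $\bar x'$. Assume that its column space $V$ contains the constant vectors. Consider

$$y_i=x_i'\beta+u_i,\qquad u_1,\dots,u_n\ \text{i.i.d. with distribution function }F. \tag{1.1}$$

For $0<t<1$, the regression quantiles are the vectors $b$ for which $z=Xb$ minimizes

$$\Psi_t(z)=\sum_i(z_i-y_i)^+-t\sum_i z_i,\qquad z\in V. \tag{1.2}$$

This differs from the usual check-function criterion by a constant. Let $\hat Q_n(t)$ be the least value of $\bar x'b$ over the solutions. It is nondecreasing in $t$, and the Bassett–Koenker estimator is

$$\hat F_n(y)=\sup\{t\in(0,1):\hat Q_n(t)\le y\},\qquad \sup\emptyset=0.$$

Its target is $H(y)=F(y-\bar x'\beta)$.

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs, and define

$$B=\{g\in V:\|g\|_1\le1\},\qquad R=E\sup_{g\in B}\sum_i\varepsilon_ig_i,\qquad \sigma=\sup_{g\in B}\|g\|_2 .$$

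Let $P$ be the orthogonal projection on $V$, and let $h=\max_iP_{ii}$ be the largest leverage. Section 2 proves that, for every $X$ and $F$,

$$E\|\hat F_n-H\|_\infty\le40R\le40\sqrt h\,\bigl(2+\sqrt{2\log p}\bigr). \tag{1.3}$$

Section 3 gives two converses. First, in every one-way layout, balanced or not, the minimax risk over all estimators has order $R$. Second, the worst-case risk of $\hat F_n$ has order $R$ for every design satisfying the following condition.

**Condition G.** The vector $\bar x$ is not a linear combination of fewer than $p$ rows of $X$.

One-way layouts satisfy Condition G. So, almost surely, do designs whose nonconstant regressors are sampled from a density on $\mathbf R^{p-1}$.

Section 4 compares $\hat F_n$ with the sample distribution function of the errors. Write $Q=F^{-1}$ for the left-continuous quantile function.

**Condition S.** The function $Q$ is continuous and strictly increasing on $(0,1)$, and

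$$\frac{Q(t+w)-Q(t)}{Q(t)-Q(t-w)}\to1\qquad(w\downarrow0),$$

uniformly for $t$ in compact subsets of $(0,1)$.

Such maps are called symmetric by Gardiner and Sullivan (1992). The term has nothing to do with symmetry of $F$ about a point. For the designs of Portnoy and Koenker, Condition S is sufficient for the two distribution functions to agree to $o_p(n^{-1/2})$ on the whole line. If the design is also bounded, $p\ge2$ and $F$ is not a point mass, it is necessary.

Other work on this process includes Gutenbrunner and Jurečková (1992) and Jurečková and Picek (2014). Quantile regression processes of growing dimension are treated by Chao, Volgushev and Cheng (2017) and by Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019). These papers impose regularity on the densities. Distribution-free results such as those of Duchi (2025) concern coverage averaged over the covariates, which is a different quantity from $H$.

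The theory of residual distribution functions [Mammen (1996), Chen and Lockhart (2001)] also assumes smoothness, and (1.3) is false for least squares residuals. To see this, take two equal samples and let $F$ be an equal mixture of a point mass and a normal law. With probability tending to one, subtracting the fitted slope term displaces the whole atom, leaving an error of at least $1/4$.

Several of our tools come from elsewhere. The average $R$ occurs in Talagrand's (1990) work on subspaces of $L_1$. Pivotal quantile scores were used for finite-sample inference by Chernozhukov, Hansen and Jansson (2009). The local convex criterion in Section 4, with a possibly nonquadratic limit, follows Knight (1998).

We do not optimize constants. Nor do we claim that $\hat F_n$ is minimax for each individual design.

## 2. A distribution-free inequality

The upper bound holds in a larger model. Suppose that the $y_i$ are independent with quantile functions $s\mapsto x_i'\beta(s)$. We may then write

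$$y_i=x_i'\beta(U_i),\qquad U_1,\dots,U_n\ \text{i.i.d. uniform on }(0,1). \tag{2.1}$$

Let $H$ have quantile function $\bar Q(s)=\bar x'\beta(s)$. Put $\bar Q(s)=-\infty$ for $s\le0$ and $\bar Q(s)=\infty$ for $s\ge1$. Model (1.1) is a special case. Define

$$\Delta(s)=\sup_{g\in B}\Bigl|\sum_i\{I(U_i\le s)-s\}g_i^+\Bigr|,\qquad \Delta=\sup_{0\le s\le1}\Delta(s).$$

**Theorem 2.1.** *In model (2.1), $\|\hat F_n-H\|_\infty\le5\Delta$. Moreover $E\|\hat F_n-H\|_\infty\le40R$, and for $\lambda>0$,*

$$\Pr\{\|\hat F_n-H\|_\infty>40R+10\sigma\lambda\}\le e^{-\lambda^2}.$$

The law of $\Delta$ depends only on $X$, so the first assertion also gives a finite-sample confidence band.

Two lemmas are needed. The first replaces the usual lower bound on the density by a comparison with two population quantile planes. The probability between the planes is known, however near or far apart they lie.

**Lemma 2.1.** *Let $0<t<1$ and $\delta>0$. If $\Delta(s)\le\delta$ for all $s\in[0,1]$ with $|s-t|<6\delta$, then*

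$$\bar Q(t-5\delta)\le\hat Q_n(t)\le\bar Q(t+5\delta).$$

**Proof.** Put $s_0=t+\delta$ and $s_1=t+5\delta$. For the upper bound we may assume $s_1<1$. Let $z$ minimize (1.2), and set

$$c=X\beta(s_0),\qquad d=X\beta(s_1)-c,\qquad g=z-X\beta(s_1).$$

These vectors belong to $V$, and $d\ge0$. For every $i$,

$$(z_i-y_i)^+-(c_i-y_i)^+\ge I(U_i\le s_0)(d_i+g_i)+I(s_0<U_i\le s_1)g_i^+ .$$

Indeed, $y_i\le c_i$ when $U_i\le s_0$. Otherwise $y_i\ge c_i$, and if also $U_i\le s_1$ then $y_i\le c_i+d_i$.

Write $a_\pm=\sum_i g_i^\pm$. Summing over $i$ and using the optimality of $z$ gives

$$\begin{aligned}
0&\ge\Psi_t(z)-\Psi_t(c)\\
&\ge\sum_i\{I(U_i\le s_0)-t\}(d_i-g_i^-)+\sum_i\{I(U_i\le s_1)-t\}g_i^+\\
&\ge(s_0-t-\delta)\|d\|_1-(s_0-t)a_-+(s_1-t)a_+-2\delta(a_++a_-)\\
&=3\delta(a_+-a_-).
\end{aligned}$$

The third line applies the bound on $\Delta(s_0)$ to $d$ and $-g$, and the bound on $\Delta(s_1)$ to $g$. Thus $\sum_i g_i\le0$, which says that $n^{-1}\sum_i z_i\le\bar Q(s_1)$.

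This holds for every minimizer and uses only the monotonicity of the functions $x_i'\beta(s)$. The lower bound follows on replacing $y_i,U_i,\beta(s),t$ by $-y_i,1-U_i,-\beta(1-s),1-t$. The hypothesis carries over by taking left limits. □

**Lemma 2.2.** *We have $E\Delta\le8R$. For $0<\eta\le1$,*

$$E\sup_{s\le\eta}\Delta(s)\le8\sigma\sqrt{p\eta},$$

*and the same bound holds for the supremum over $s\ge1-\eta$.*

**Proof.** We use symmetrization, Lévy's maximal inequality and the contraction principle [Ledoux and Talagrand (1991), Lemma 6.3, Proposition 2.3 and Theorem 4.12]. Each costs a factor of two:

$$\begin{aligned}
E\sup_{s\le\eta}\Delta(s)&\le2E\sup_{s\le\eta}\sup_{g\in B}\Bigl|\sum_i\varepsilon_iI(U_i\le s)g_i^+\Bigr|\\
&\le4E\sup_{g\in B}\Bigl|\sum_i\varepsilon_iI(U_i\le\eta)g_i^+\Bigr|
\le8E\sup_{g\in B}\Bigl|\sum_i\varepsilon_iI(U_i\le\eta)g_i\Bigr|.
\end{aligned}$$

For the middle step, condition on the $U_i$ and sum in their increasing order.

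When $\eta=1$ the last expression is $8R$. In general it is at most $8\sigma E\|Pv\|_2$, where $v_i=\varepsilon_iI(U_i\le\eta)$, and $E\|Pv\|_2^2=p\eta$. Reflection gives the bound near $s=1$. □

**Proof of Theorem 2.1.** Apply Lemma 2.1 with any $\delta>\Delta$. Since $\bar Q(s)\le y$ if and only if $s\le H(y)$, for $0<s<1$, inversion gives $\|\hat F_n-H\|_\infty\le5\delta$. This proves the first assertion, and Lemma 2.2 gives the second.

The functional Hoeffding inequality [Wainwright (2019), Theorem 3.26] concerns a supremum $Z$ of sums of independent bounded terms. If the squared lengths of the ranges of the terms add to at most $\sigma^2$ in every sum, then $\Pr\{Z>EZ+x\}\le e^{-x^2/(4\sigma^2)}$. Apply it to $\Delta$ with $x=2\sigma\lambda$. □

The intercept was not used in this proof. The theorem therefore applies to $(\omega_ix_i,\omega_iy_i)$ for any fixed positive weights with mean one. It then bounds the error of weighted regression quantiles at $n^{-1}\sum_i\omega_ix_i$, with $R$ and $\sigma$ computed from the weighted design.

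To evaluate $R$ we use the inequality of Latała and Oleszkiewicz (1994): if $Z$ is a norm of a finite Rademacher series, then

$$EZ^2\le2(EZ)^2. \tag{2.2}$$

**Proposition 2.1.** *For every design, $\sigma\le\sqrt h$ and*

$$2^{-1/2}\max\{\sigma,\sqrt{p/n}\}\le R\le\min\bigl\{\sigma\sqrt p,\ \sqrt h\,(2+\sqrt{2\log p})\bigr\}.$$

**Proof.** For $g\in V$,

$$\|g\|_2^2\le\|g\|_\infty\|g\|_1\le\sqrt h\,\|g\|_2\|g\|_1,$$

so $\sigma\le\sqrt h$. Taking $g$ proportional to $P\varepsilon$ for the lower bound, and using Cauchy–Schwarz for the upper bound, we get

$$n^{-1/2}\|P\varepsilon\|_2\le\sup_{g\in B}\varepsilon'g\le\sigma\|P\varepsilon\|_2.$$

Now $E\|P\varepsilon\|_2^2=p$, and $R\ge E|\varepsilon'g|$ for each $g\in B$. Together with (2.2), these facts give all but the last bound.

Put $T=\sqrt{2h\log p}$ and $e_i=(|(P\varepsilon)_i|-T)^+$. By Hoeffding's inequality,

$$Ee_i^2\le\int_0^\infty4v\exp\{-(T^2+v^2)/(2P_{ii})\}\,dv\le4P_{ii}/p.$$

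Hence $E\|e\|_2\le2$. Finally, $\varepsilon'g=(P\varepsilon)'g\le T+\sigma\|e\|_2$ on $B$. □

## 3. Lower bounds

We return to model (1.1). The lower bounds then hold in the larger model (2.1) as well. The first applies to every estimator.

**Theorem 3.1.** *Suppose that $V$ contains the indicators of the cells of a partition of $\{1,\dots,n\}$, with sizes $n_1\le\dots\le n_k$. Put*

$$r=\max_{j\le k}\min\Bigl\{1,\sqrt{\log(j+1)/n_j}\Bigr\}.$$

*There is an $F$ with a smooth positive density and finite Fisher information such that every estimator $T$ satisfies*

$$\sup_\beta E_{\beta,F}\|T-H\|_\infty\ge r/12.$$

**Proof.** Let $j$ attain the maximum and put $\eta=r/2$. Begin with the law $F_0$ on the integers given by

$$F_0\{l\}=\tanh(\eta/2)\,e^{-\eta|l|}.$$

Its translate by one has likelihood ratio $e^\eta$ on $l\ge1$ and $e^{-\eta}$ on $l\le0$. The second moment of this ratio is $2\cosh\eta-1\le e^{\eta^2}$.

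Let $\mathsf P_0$ be the law of the data when $X\beta=0$, and let $\mathsf P_l$ be the law when $X\beta$ is the indicator of cell $l$. Put $\bar{\mathsf P}=j^{-1}\sum_{l=1}^j\mathsf P_l$. The likelihood ratios $d\mathsf P_l/d\mathsf P_0$ are independent under $\mathsf P_0$. Therefore

$$\chi^2(\bar{\mathsf P},\mathsf P_0)\le\frac{e^{\eta^2n_j}-1}{j}\le\frac{(j+1)^{1/4}-1}{j}\le\frac14,$$

and the total variation distance is at most $1/4$.

At $y_0=1/(2n)$, the target $H(y_0)$ equals $F_0(0)$ under $\mathsf P_0$ and $F_0(-1)$ under every $\mathsf P_l$. These values differ by $\tanh(r/4)$. The average of the risks under $\mathsf P_0$ and $\bar{\mathsf P}$ is thus at least

$$\tfrac12\cdot\tfrac34\tanh(r/4)\ge r/11.$$

Now convolve $F_0$ with $N(0,\zeta^2)$. The total variation distance cannot increase. The finitely many values of $H(y_0)$ converge to their former values as $\zeta\to0$, because $F_0$ was evaluated at noninteger points. A sufficiently small $\zeta$ gives the theorem. □

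Define the minimax risk

$$\mathcal M(X)=\inf_T\sup_{\beta,F}E\|T-H\|_\infty,$$

and let $\asymp$ denote equality up to absolute constant factors.

**Corollary 3.1.**

*(a) For every one-way layout, $\mathcal M(X)\asymp R\asymp r$. For every additive two-way layout with proportional cell frequencies, $\mathcal M(X)\asymp R$.*

*(b) For integers $p\ge2$, $m\ge1$ and $n\ge pm$,*

$$\sup_{X:\,h\le1/m}\mathcal M(X)\asymp\min\{1,\sqrt{(\log p)/m}\}.$$

*In each case $\hat F_n$ attains the stated order.*

**Proof.** In a one-way layout, $\sup_B\varepsilon'g$ is the largest absolute cell mean of the signs. If $r<1$, it exceeds $\lambda r$ with probability at most $2\sum_j(j+1)^{-\lambda^2/2}$. Hence $R\le Cr$, which is trivial when $r=1$. Theorems 2.1 and 3.1 give $r/12\le\mathcal M(X)\le40R$.

In the two-way layout, write $g=g_1+g_2$, where $g_1$ averages $g$ within the levels of the first factor. By proportionality, $g_2$ depends only on the second factor. Also $\|g_1\|_1\le\|g\|_1$ and $\|g_2\|_1\le2\|g\|_1$. Thus $R\le R_1+2R_2$, where $R_1$ and $R_2$ belong to the separate factors. Apply Theorem 3.1 to each factor.

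For (b), the upper bound is (1.3). For the lower bound, take $p-1$ cells of size $m$ and put the remaining observations in one cell. □

Thus $h\log(2p)\to0$ suffices for consistency uniformly in $F$. In balanced one-way layouts it is necessary, whatever estimator is used. In particular, vanishing leverages alone are not enough.

The second lower bound needs no factor structure.

**Theorem 3.2.** *Under Condition G,*

$$R/600\le\sup_FE\|\hat F_n-H\|_\infty\le40R.$$

*The supremum is unchanged if $F$ is required to have a smooth positive density and finite Fisher information.*

**Proof.** By equivariance take $\beta=0$. Let

$$Z=\sup\Bigl\{\varepsilon'g:g\in B,\ \sum_i g_i=0\Bigr\},\qquad R_0=EZ,$$

and let $g^*=g^*(\varepsilon)$ attain this supremum. Subtracting the mean from $g\in B$ shows that $R\le2R_0+n^{-1/2}$. Theorem 3.1 with a single cell bounds the worst-case risk below by $1/(15\sqrt n)$. It therefore suffices to bound it below by $R_0/256$ when $R_0>0$.

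Put $\eta=R_0/8$ and $u_i=\varepsilon_i(1-J_i)|W_i|$. Here the $J_i$ are Bernoulli$(\eta)$, the $W_i$ are standard normal, and all variables are independent. Then $F$ has an atom of mass $\eta$ at zero. We show that $\hat F_n$ misses this atom with probability at least $1/16$.

Suppose that $\hat F_n$ has an atom at zero. Then $\hat Q_n(t)=0$ for some $t$. The value $\hat Q_n(t)$ is attained at a vertex $b$ of the solution polytope. Such a vertex interpolates $p$ observations with linearly independent rows [Koenker and Bassett (1978), Theorem 3.1].

By Condition G, $\bar x'b$ is a linear combination of these $p$ errors with all coefficients nonzero. Almost surely, simultaneously for the finitely many choices of rows, such a combination vanishes only when all $p$ errors vanish. Hence $b=0$ is a solution at level $t$.

The derivative of $\Psi_t$ at zero in the direction $g^*$ must then be nonnegative. Since $\sum_i g_i^*=0$,

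$$0\le\sum_{u_i<0}g_i^*+\sum_{u_i=0}(g_i^*)^+\le-\frac Z2+\sum_iJ_i|g_i^*|. \tag{3.1}$$

By (2.2) and the Paley–Zygmund inequality, $Z\ge R_0/2=4\eta$ with probability at least $1/8$. Given the signs, Markov's inequality gives $\sum_iJ_i|g_i^*|<2\eta$ with probability at least $1/2$. So (3.1) fails with probability at least $1/16$. On that event $\|\hat F_n-F\|_\infty\ge\eta/2$, and the risk is at least $R_0/256$.

For the last assertion, add independent $N(0,\zeta^2)$ variables to arbitrary errors and let $\zeta\to0$. The concave function $t\mapsto\min\Psi_t$ is continuous in the data, and its derivative is $-n\hat Q_n(t)$ almost everywhere. The perturbed $\hat F_n$ therefore converges weakly to the original one. Kolmogorov distance is jointly lower semicontinuous under weak convergence, so Fatou's lemma completes the proof. □

Proposition 2.1 now gives the exact range of the root-$n$ rate.

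**Corollary 3.2.** *For designs satisfying Condition G, $\sup_FE\|\hat F_n-H\|_\infty=O(n^{-1/2})$ if and only if $p=O(1)$ and $\sigma=O(n^{-1/2})$.*

Condition G cannot simply be omitted. Take an intercept and the regressor $(0,\dots,0,1,-1)'$, so that $R\ge1/2$. Minimizing first over the slope shows that $\hat F_n$ is the sample distribution function of $y_1,\dots,y_{n-2}$ and two copies of $(y_{n-1}+y_n)/2$. Its risk is $O(n^{-1/2})$.

## 4. Equivalence with the sample distribution function

We now consider sequences of designs in model (1.1). For $p\ge2$, the assumptions of Portnoy and Koenker (1989) imply the following condition.

**Condition X.** The dimension $p\ge2$ is fixed, and $x_i'=(1,\dot x_i')$ with $\sum_i\dot x_i=0$. The matrices $n^{-1}X'X$ converge to a positive definite $\Sigma$, and $\sum_i\|x_i\|^3=O(n)$.

By equivariance take $\beta=0$. Write $u_i=Q(U_i)$, and let $F_n$ and $E_n$ be the sample distribution functions of the $u_i$ and the $U_i$. Thus $F_n=E_n\circ F$. The property in question is

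$$\sqrt n\,\|\hat F_n-F_n\|_\infty\to_p0. \tag{4.1}$$

It holds trivially when $F$ is a point mass.

**Theorem 4.1.** *Assume Condition X.*

*(a) Condition S implies (4.1).*

*(b) If $\max_i\|x_i\|=O(1)$ and $F$ is not a point mass, then (4.1) implies Condition S.*

Part (a) asserts no rate beyond $o_p(n^{-1/2})$. The proof follows four lemmas. Throughout, $w_n=n^{-1/2}$ and

$$Z_n(t)=w_n\sum_i\dot x_iI(U_i\le t).$$

If $t_n\to t_0\in(0,1)$, then $Z_n(t_n)$ has a nonsingular normal limit.

Call $Q$ *locally doubling* if there is an $A\ge1$ such that, on each compact subset of $(0,1)$ and for all sufficiently small $w$,

$$A^{-1}\{Q(t)-Q(t-w)\}\le Q(t+w)-Q(t)\le A\{Q(t)-Q(t-w)\}. \tag{4.2}$$

This is a local form of the condition of Beurling and Ahlfors (1956). For strictly increasing $Q$, set $\ell=Q(t+w_n)-Q(t)$ and

$$q_{n,t}(v)=\frac{Q(t+vw_n)-Q(t)}{\ell},\qquad G_{n,t}(y)=\frac{F(Q(t)+\ell y)-t}{w_n}.$$

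The first lemma records the familiar compactness property of such maps.

**Lemma 4.1.** *A nonconstant, locally doubling $Q$ is continuous and strictly increasing. If $t_n\to t_0\in(0,1)$, every subsequence has a further subsequence along which $q_{n,t_n}\to q$ and $G_{n,t_n}\to q^{-1}$ locally uniformly. Here $q$ is an increasing homeomorphism of $\mathbf R$ fixing $0$ and $1$. Condition S holds if and only if every such limit is the identity.*

**Proof.** By (4.2), an interval of constancy would spread over all of $(0,1)$. A jump would be bounded by $A$ times an adjacent increment tending to zero. This proves the first assertion.

Halving an interval multiplies its increment by a factor between $1/(1+A)$ and $A/(1+A)$. The functions $q_{n,t_n}$ are therefore locally bounded and equicontinuous. Any limit fixes $0$ and $1$ and satisfies (4.2) on $\mathbf R$. It is thus strictly increasing and unbounded in both directions, and the inverses converge.

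Under Condition S the limit satisfies (4.2) with $A=1$, so it is the identity. Conversely, suppose that $(t_k,w_k)$ violates Condition S. Take $n_k=\lceil w_k^{-2}\rceil$ and pass to a subsequence. The resulting limit has $q(-1)\ne-1$. □

For continuous, strictly increasing $Q$, substitute $z_i=Q(t)+\ell x_i'd$ in (1.2), with $d=(d_1,\dot d)$. At the level $\tau=E_n(t)+\theta w_n$, the criterion is a positive affine transform of

$$-\theta d_1+Z_n(t)'\dot d+\Gamma_n(t,d), \tag{4.3}$$

where

$$\Gamma_n(t,d)=w_n\sum_i\int_0^{x_i'd}\{I(u_i\le Q(t)+\ell y)-I(u_i\le Q(t))\}\,dy .$$

This function is convex in $d$, and

$$E\Gamma_n(t,d)=n^{-1}\sum_i\int_0^{x_i'd}G_{n,t}(y)\,dy. \tag{4.4}$$

**Lemma 4.2.** *Assume Condition X, and let $T_n$ be sets of at most $n$ levels. Suppose that, for every $d$, $E\Gamma_n(t,d)$ converges to a finite limit $\Gamma(d)$ uniformly over $t\in T_n$. Then $\Gamma_n(t,d)\to_p\Gamma(d)$ uniformly over $t\in T_n$ and bounded $d$.*

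**Proof.** Fix $d$. The summands of $\Gamma_n$ are independent, nonnegative and at most $w_n|x_i'd|=O(n^{-1/6})$. Their total mean is bounded, so their total variance is $O(n^{-1/6})$. Bernstein's inequality bounds the probability of any fixed deviation by $2\exp(-cn^{1/6})$. Sum this bound over $T_n$.

For convex functions, closeness on a sufficiently fine finite grid in a larger ball implies uniform closeness on a given ball [cf. Pollard (1991)]. This gives uniformity in $d$. □

**Lemma 4.3.** *Assume (4.1). Let $t_n\to t_0\in(0,1)$, $\theta\in\mathbf R$ and $\epsilon>0$. With probability tending to one,*

$$Q(t_n+(\theta-\epsilon)w_n)\le\hat Q_n(E_n(t_n)+\theta w_n)\le Q(t_n+(\theta+\epsilon)w_n).$$

**Proof.** For fixed $v$, $E_n(t_n+vw_n)=E_n(t_n)+vw_n+o_p(w_n)$. Also $F(Q(s))\ge s$, while $F(y)<s$ for $y<Q(s)$. By (4.1), with probability tending to one, $\hat F_n$ exceeds the level $E_n(t_n)+\theta w_n$ at the stated upper endpoint. It is below that level everywhere to the left of the lower endpoint. □

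The next lemma is the main step in the converse. It derives regularity of $F$ from (4.1) without assuming any.

**Lemma 4.4.** *Under Condition X with $\max_i\|x_i\|=O(1)$, property (4.1) implies that $Q$ is locally doubling.*

**Proof.** Let $\|\dot x_i\|\le M$. For a unit vector $e$, the numbers $\dot x_i'e$ are bounded, have mean zero, and have mean square bounded away from zero. Hence there is a $c>0$ such that

$$\#\{i:\dot x_i'e\ge c\}\ge cn$$

for all $e$ and all large $n$. Put $\kappa=1/(4M)$ and $K=6/c^2$.

Let $t=t_n\to t_0\in(0,1)$ and $w=w_n$. Let $(a,b)$ be the intercept and slope of a solution at level $E_n(t)$, with $a=\hat Q_n(E_n(t))$. Consider the following events.

1. We have $Q(t-\kappa w/2)\le a\le Q(t+\kappa w/2)$.
2. Each of $[t-\kappa w,t]$, $[t,t+\kappa w]$ and $[t-\kappa w/2,t+\kappa w/2]$ contains fewer than $2\kappa\sqrt n$ of the $U_i$.
3. Every set $\{i:\dot x_i'e\ge c\}$ contains at least $cK\sqrt n/2$ indices with $U_i\in(t,t+Kw]$, and at least that many with $U_i\in(t-Kw,t]$.
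4. We have $1\le\|Z_n(t)\|\le2$.

The first three have probability tending to one. For event 1 use Lemma 4.3. For events 2 and 3 use Chernoff's bound, noting that there are only $O(n^p)$ sets in event 3. Event 4 has a positive limiting probability. So for large $n$ there is an outcome in all four events, and we fix one.

Write $z_i=a+\dot x_i'b$ and $\xi_i=I(U_i\le t)$. The subgradient condition provides $\pi_i\in[0,1]$, equal to $1$ if $u_i<z_i$ and to $0$ if $u_i>z_i$, such that

$$\sum_i(\pi_i-\xi_i)=0,\qquad\sum_i\dot x_i(\pi_i-\xi_i)=-\sqrt n\,Z_n(t). \tag{4.5}$$

By event 4, $\sum_i|\pi_i-\xi_i|\ge\sqrt n/M$. At least $2\kappa\sqrt n$ indices therefore have $\pi_i>\xi_i$. Each of them has $U_i>t$ and $u_i\le a+M\|b\|$. By event 2, one of them has $U_i>t+\kappa w$. Arguing in the same way with the indices for which $\pi_i<\xi_i$, we obtain

$$Q(t+\kappa w)-Q(t-\kappa w)\le2M\|b\|. \tag{4.6}$$

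We next claim that

$$Q(t+Kw)\ge a+c\|b\|,\qquad Q(t-Kw)\le a-c\|b\|. \tag{4.7}$$

For $b=0$ this follows from event 1. Otherwise put $v_i=\dot x_i'b/\|b\|$. By (4.5) and event 4,

$$\sum_iv_i(\pi_i-\xi_i)\le2\sqrt n.$$

A negative term in this sum requires either $U_i\le t$ and $u_i>a$, or $U_i>t$ and $u_i<a$. By event 1, either case forces $|U_i-t|\le\kappa w/2$. By event 2, the negative terms add to at least $-\sqrt n/2$.

If the first inequality in (4.7) failed, every index with $v_i\ge c$ and $U_i\in(t,t+Kw]$ would contribute at least $c$. By event 3 these contributions would total at least $3\sqrt n$, a contradiction. The second inequality is symmetric.

Combining (4.6), (4.7) and event 1 eliminates the random quantities:

$$Q(t+\kappa w)-Q(t-\kappa w)\le\frac{2M}{c}\min\Bigl\{Q(t+Kw)-Q\bigl(t-\tfrac{\kappa w}2\bigr),\ Q\bigl(t+\tfrac{\kappa w}2\bigr)-Q(t-Kw)\Bigr\}. \tag{4.8}$$

Since $t_n$ was an arbitrary convergent sequence, (4.8) holds for all $t$ in any given compact set once $n$ is large.

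Given a short interval $[s-\lambda,s]$, take the least $n$ with $(K+\kappa/2)w_n\le\lambda$, and set $t=s-\kappa w_n/2$. Then $w_n$ is comparable to $\lambda$, and (4.8) gives

$$Q(s+\kappa w_n/2)-Q(s)\le(2M/c)\{Q(s)-Q(s-\lambda)\}.$$

Thus extending the interval to the right by a fixed fraction of its length multiplies its increment by a bounded factor. The same holds on the left. A fixed number of such extensions gives (4.2). □

**Proof of Theorem 4.1(a).** By Cauchy–Schwarz, $\|g\|_2^4\le\|g\|_1\|g\|_3^3$. Condition X therefore gives $\sigma=O(w_n)$. Lemma 2.2 then gives $\sup_t\|Z_n(t)\|=O_p(1)$.

Fix a small $\eta>0$. By Lemma 4.1, $q_{n,t}$ and $G_{n,t}$ tend to the identity locally uniformly, and uniformly in $t\in[\eta,1-\eta]$. Condition S also provides a $w_0\in(0,1)$ such that, for these $t$ and $0<w\le w_0$,

$$|Q(t\pm2w)-Q(t)|\ge2^{2/3}|Q(t\pm w)-Q(t)|. \tag{4.9}$$

Iteration gives $|q_{n,t}(\pm2^k)|\ge2^{2k/3}$ as long as $2^kw_n\le w_0$. Since always $|G_{n,t}|\le1/w_n$, it follows that

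$$|G_{n,t}(y)|\le C_\eta(1+|y|^{3/2})\qquad\text{for all }y.$$

The third-moment condition supplies uniform integrability in (4.4). Hence $E\Gamma_n(t,d)\to d'\Sigma d/2$ uniformly in $t\in[\eta,1-\eta]$.

Apply Lemma 4.2 with $T_n=[\eta,1-\eta]\cap n^{-1}\mathbf Z$. By convexity, all minimizers of (4.3) with $\theta=0$ are uniformly within $o_p(1)$ of the minimizer of $Z_n(t)'\dot d+d'\Sigma d/2$. That minimizer has $d_1=0$, because $\Sigma$ is block diagonal. Thus, for each $\epsilon>0$, with probability tending to one,

$$Q(t-\epsilon w_n)<\hat Q_n(E_n(t))<Q(t+\epsilon w_n)\qquad\text{for all }t\in T_n.$$

By monotonicity, whenever $s=F(y)\in[2\eta,1-2\eta]$,

$$E_n(s-2\epsilon w_n)\le\hat F_n(y)\le E_n(s+2\epsilon w_n).$$

Asymptotic equicontinuity of the uniform empirical process now gives $\hat F_n-F_n=o_p(w_n)$ uniformly on this range.

For the tails, Lemma 2.2 shows that $\Delta(s)\le\epsilon w_n$ on $[0,3\eta]\cup[1-3\eta,1]$, except with probability at most $C\sqrt\eta/\epsilon$. Here $C$ does not depend on $\eta$. On this event, for large $n$ and all $y$ with $F(y)\notin[2\eta,1-2\eta]$, Lemma 2.1 gives

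$$|\hat F_n(y)-F(y)|\le5\epsilon w_n.$$

Taking $g$ constant in the definition of $\Delta(s)$ gives $|F_n(y)-F(y)|\le\epsilon w_n$ for the same $y$. Let $n\to\infty$ and then $\eta\to0$. □

**Proof of Theorem 4.1(b).** By Lemma 4.4, Lemma 4.1 applies. Let $q$ be one of its limits, and put $G=q^{-1}$. Along a further subsequence the empirical law of the $x_i$ converges to a compactly supported law $\mu$. It has second moment matrix $\Sigma$, and $\int\dot x\,d\mu=0$.

By (4.4) and Lemma 4.2, $\Gamma_n(t_n,\cdot)$ converges locally uniformly in probability to

$$\Gamma(d)=\int\!\!\int_0^{x'd}G(y)\,dy\,d\mu(x).$$

This function is differentiable and strictly convex.

Fix any $d^*$, and define $\theta$ and $\zeta$ by $\nabla\Gamma(d^*)=(\theta,-\zeta)$. Then $d^*$ uniquely minimizes $-\theta d_1+\zeta'\dot d+\Gamma(d)$. The vector $Z_n(t_n)$ falls in any given neighborhood of $\zeta$ with probability bounded away from zero. So for each $\epsilon>0$, with probability bounded away from zero, all minimizers of (4.3) lie within $\epsilon$ of $d^*$.

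On the other hand, Lemma 4.3 holds with probability tending to one. The two events intersect for large $n$, and passing to the limit gives

$$q(\theta-\epsilon)-\epsilon\le d_1^*\le q(\theta+\epsilon)+\epsilon.$$

Hence $G(d_1^*)=\theta$. Since $d^*$ was arbitrary, $G$ has the mean value property

$$G(a)=\int G(a+\dot x'b)\,d\mu(x)\qquad\text{for all }a,b.$$

Every mollification of $G$ satisfies the same equation. Differentiating twice in $b$ at zero shows that each mollification has zero second derivative. Thus $G$ is affine. It fixes $0$ and $1$, so it is the identity, and Lemma 4.1 gives Condition S. □

The theorem takes a simple form in the class of error laws considered by Portnoy and Koenker.

**Corollary 4.1.** *Assume Condition X with $\max_i\|x_i\|=O(1)$. Let $F$ have finite Fisher information, and let $f$ be its continuous density. Then (4.1) holds if and only if $\{f>0\}$ is an interval.*

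**Proof.** If $\{f>0\}$ is an interval, then $Q$ has a continuous positive derivative on $(0,1)$, and Condition S holds.

Otherwise there is a $y_0$ with $f(y_0)=0$ and $t=F(y_0)\in(0,1)$. Since $(\sqrt f)'\in L_2$, Cauchy–Schwarz gives $f(y_0+v)=O(v)$ as $v\downarrow0$. Therefore $F(y_0+v)-t=O(v^2)$.

If Condition S held, then $Q(t)=y_0$, and iterating (4.9) would give $Q(t+w)-Q(t)=O(w^{2/3})$. The two estimates would imply $w=O(w^{4/3})$, which is impossible. □

For example, let $\phi$ be the standard normal density. The analytic density $y^2\phi(y)$ has Fisher information $3$, yet (4.1) fails for it along every bounded design sequence satisfying Condition X.

In the other direction, Carleson (1967) constructed singular increasing homeomorphisms for which the ratio in Condition S tends uniformly to one. Taking such a map as $Q$ gives a singular continuous error law. For that law (4.1) holds under Condition X, so $\sqrt n(\hat F_n-F)$ has the usual Brownian bridge limit although the errors have no density.
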